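# Tight Expected Value Bounds Are Computable for Accumulating Recursion on One Non-Increasing Parameter, with Dynamic Sampling and Non-Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based analysers bound the expected result of a recursive probabilistic program from above. They must be told the shape of the bound, and they cannot tell whether it is tight. We solve both problems for procedures with one natural-number parameter that calls do not increase, and whose results are added to an accumulator with non-negative weights and never tested. The class admits mutual and branching recursion, random splits, demonic and angelic choice, and probabilities and weights that are rational functions of the parameter.

For almost surely terminating programs of this class, on each residue class modulo a computable period, the expected value is eventually $0$, eventually $\infty$, or
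$$\Theta\big(n!^{\,a}\,\rho^n\,e^{Q(n)}\,n^b\log^k n\big),$$
where $Q$ is a combination of fractional powers of $n$. All parameters are algebraic and computable, and a closed-form inductive invariant of exactly this order exists. The proof rests on a selection theorem: in a min–max recurrence with positive rational-function coefficients, fixing every choice once and for all loses only a constant factor. We extend the computation to increasing calls for split-free programs with positive cost per call, under a polynomial moment hypothesis. If results may be tested, boundedness of the expected value becomes undecidable.

**Keywords:** probabilistic programming, expected value analysis, completeness, holonomic sequences, non-linear Perron–Frobenius theory

## 1 Introduction

Automated analysis of probabilistic programs aims at bounds as precise as those found by hand. Avanzini, Moser and Schaper [3] brought recursive imperative programs within its reach. They summarise each procedure by a pair of templates, parameterised by logical variables, and pass the resulting first-order constraints to a solver. Their language has non-deterministic choice and *dynamic sampling*, where probabilities depend on the state.

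Their method is sound, and their evaluation shows where it loses precision. For the hiring problem it reports a linear bound, although the answer is logarithmic. The faulty factorial had to be replaced by a variant of polynomial growth. One could add logarithms and factorials to the templates, but three questions would remain:

1. Which base functions are enough?
2. Can the right one be computed from the program?
3. Can a bound of the right order always be proved by a closed-form invariant?

The difficulty lies in the combination of dynamic sampling and non-determinism. Dynamic sampling yields recurrences with variable coefficients, so there is no fixed matrix whose spectrum determines the growth. Non-determinism makes these recurrences non-linear, and an optimal scheduler may choose differently at every argument.

**Contributions.** We answer the three questions for *accumulating programs*. These have one non-increasing parameter, and they add up the results of calls without testing them.

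- We compute the exact order of growth of the value of every accumulating program (Theorem 2). The value is the expected result if the program terminates almost surely, and an upper bound on it otherwise.
- Closed-form invariants of that order always exist. If no cycle of calls leaves the parameter unchanged, every choice can moreover be replaced by an ultimately periodic guard at the price of a constant factor (Theorem 3).
- Both results follow from a selection theorem for min–max recurrences with rational-function coefficients (Theorem 6). The corresponding results of Sladký, Zijm and Bondarenko [24, 28, 7] concern constant coefficients and one kind of choice. We are not aware of an earlier result for variable coefficients.
- For split-free programs that pay at least one unit per call, we allow increasing calls, provided that every polynomial charge per call has polynomially bounded worst-case expected total (Theorem 7).

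We determine orders of growth, not leading constants.

**Outline.** Section 2 gives examples and the ideas of the proof. Section 3 defines the language, and Section 4 states the results. Section 5 describes the algorithm and its limits. Sections 6 and 7 discuss related work and open questions. The appendices contain the background and the proofs.

## 2 Expected Value Analysis, Tight

**Textbook examples.** The procedure `hire` of [3] adds a Bernoulli$(1/n)$ sample to the result of `hire(n-1)`. Its expected value satisfies $V(n)=V(n-1)+1/n$. The faulty factorial [18] multiplies $n$ by a recursive call on $n-1$, or with probability $1/6$ on $n-2$. Its expected value is $\Theta(n!\,(5/6)^n n^{6/25})$. The exponent $6/25$ depends on the probabilities in the program, so base functions have to be computed and cannot come from a fixed list.

**Dynamic sampling and choice.** In the following program $\sqcup$ is demonic choice, and each procedure returns its accumulator.

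```
def f(n):                                   def g(n):
  if (n < 2) { acc += 1 } else {              if (n < 2) { acc += 1 } else {
    acc += f(n-1);                              acc += g(n-1);
      if (Bernoulli(1/n))    {acc += g(n-1)}    if (Bernoulli(1/n)) {
    ⊔ if (Bernoulli(3/(2n))) {acc += f(n-1)}      acc += f(n-1); acc += g(n-1) }
  }                                           }
```

Fixing the first or the second alternative gives a linear recurrence with matrix $I+B/n$, where $B=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ or $B=\left(\begin{smallmatrix}3/2&0\\1&1\end{smallmatrix}\right)$. These grow like $n^{(1+\sqrt5)/2}$ and $n^{3/2}$. Theorem 6 shows that no scheduler beats the first order.

**Linear recurrences.** A linear recurrence with rational coefficients has a computable list of possible asymptotic behaviours. Deciding which one a given solution follows leads, already at order two, to open questions about periods [20]. Positivity removes this obstacle. A positive solution of a non-negative system dominates every other solution, so it follows the largest behaviour on the list. We then delete the oscillating terms from its expansion. What remains is positive, has a closed form, and solves the system up to a summable relative error.

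**Eliminating choices.** Knowing the growth under each fixed choice is not enough by itself. In
$$x(n)=\max\big(2^{\sin n}x(n-1),\;2^{-\sin n}x(n-1)\big)$$
both fixed choices give bounded sequences, while $x$ grows exponentially.

Closed forms exclude this. Take closed-form invariants $u^1,u^2$ for the two resolutions of one choice, and let $r$ be the ratio of their values at that choice. This ratio is eventually monotone, say non-decreasing. Then $\min(u^1,r\,u^2)$ is an invariant for the unresolved choice, and it is no larger than $u^1$.

## 3 An Accumulating Probabilistic Language

**Syntax.** An *accumulating program* is a finite list of declarations
$$\texttt{def } f(n):\ \texttt{var } acc:=0;\ C_f;\ \texttt{return } acc$$
with $n\in\mathbb N$ and $acc\in\mathbb Q_{\ge0}$. Commands are given by
$$
\begin{aligned}
C,D::={}&\texttt{skip}\mid acc\mathrel{+{=}}c\mid acc\mathrel{+{=}}c\cdot f(n-\delta)\mid \texttt{split}_w(i,j):acc\mathrel{+{=}}c_0+c_1 f(i)+c_2\, g(j)\\
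&\mid C;D\mid \texttt{if }(\varphi)\ C\texttt{ else }D\mid \texttt{if }(\mathrm{Bernoulli}(p))\ C\texttt{ else }D\mid C\sqcup D\mid C\sqcap D .
\end{aligned}
$$

- The weights $c:\mathbb N\to\mathbb Q_{\ge0}$ and probabilities $p:\mathbb N\to\mathbb Q\cap[0,1]$ are given by an element of $\mathbb Q(n)$ and a finite table of exceptions.
- Guards $\varphi$ are Boolean combinations of polynomial inequalities and congruences in $n$. They define exactly the ultimately periodic sets.
- The decrement $\delta\in\mathbb N$ may be $0$. A call with a negative argument is skipped.
- In a split, $w,c_0,c_1,c_2$ are non-negative rational combinations of products $\binom ia\binom jb$. These combinations are closed under multiplication and include all polynomials with non-negative rational coefficients. The pair $(i,j)\in\mathbb N^2$ with $i+j=n-1$ is drawn with probability $w(i,j)/W(n)$, where the polynomial $W$ normalises. The instruction is skipped if $W(n)=0$.

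Further parameters of finite range can be compiled into procedure names. A program is *descending* if its calls with $\delta=0$ form no cycle.

**Weakest pre-expectation semantics.** We use the expectation transformer $\mathsf{et}$ of [3]. Sampling takes averages, sequencing is composition, and $\sqcup$ takes the maximum. We add $\sqcap$, which takes the minimum. A call passes its continuation to the transformer of the callee, and the transformers of the procedures form the least fixed point of the resulting equations. The expected result of $f(n)$ is $\mathsf{et}[f](v\mapsto v)(n)$.

For a family $X$ of functions $X_f:\mathbb N\to[0,\infty]$, define the *gain* $[\![C]\!]X(n)$ as follows, with $0\cdot\infty=0$.

| Command | Gain at $n$ |
|---|---|
| $\texttt{skip}$ | $0$ |
| $acc\mathrel{+{=}}c$ | $c(n)$ |
| $acc\mathrel{+{=}}c\cdot f(n-\delta)$ | $c(n)X_f(n-\delta)$ |
| split | $\sum_{i+j=n-1}\frac{w(i,j)}{W(n)}\big(c_0+c_1X_f(i)+c_2X_g(j)\big)$ |
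| $C;D$ | the sum of the two gains |
| conditionals | their average, with weights $[\varphi],[\neg\varphi]$ or $p,1-p$ |
| $C\sqcup D$, $C\sqcap D$ | their maximum, their minimum |

The *value* $V=(V_f)$ of the program is the least solution of $X_f=[\![C_f]\!]X$. Call a program *terminating* if $\mathsf{et}[f](v\mapsto\ell)=\ell$ for all $f$ and all constants $\ell$. This holds if it terminates almost surely under every scheduler, and in particular if it is descending.

**Proposition 1 (Exact Summaries).** *For all $\ell_1\in[0,\infty)$ and $\ell_0\in[0,\infty]$,*
$$\mathsf{et}[f](v\mapsto \ell_1v+\ell_0)\le \ell_1V_f+\ell_0 ,$$
*with equality if the program is terminating.*

Thus two logical variables suffice to describe the call stack. It remains to determine $V$.

## 4 Inference

Write $x\lesssim y$ if $x(n)\le Cy(n)$ for some constant $C$ and all large $n$. Write $x\asymp y$ if $x\lesssim y\lesssim x$. Vectors are compared coordinatewise. A *growth term* is a function
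$$m(n)=(n/e)^{an}\,\rho^n\,e^{Q(n)}\,n^b\log^kn ,$$
where $a\in\mathbb Q$, $\rho>0$, $b\in\mathbb R$, $k\in\mathbb N$, and $Q$ is a finite real combination of powers $n^\omega$ with $\omega\in\mathbb Q\cap(0,1)$. It is *algebraic* if all its parameters are. By Stirling's formula, $n!^{\,a}$ may replace the first factor after a change of $b$. The ratio of two distinct growth terms tends to $0$ or $\infty$, and a lexicographic comparison of their parameters tells which.

A *closed form* is a function built from $n$ and real constants by field operations, $\exp$ and $\log$, and defined for all large real $n$.

**Theorem 2 (Tight Bounds).** *Given an accumulating program, one can compute a period $q$ and, for each procedure $f$ and residue $s$, an $m_{f,s}$ that is $0$, $\infty$ or an algebraic growth term, such that $V_f(n)\asymp m_{f,s}(n)$ along $n\equiv s\pmod q$.*

**Theorem 3 (Completeness).** *Consider an accumulating program.*

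1. *There is a family $H$ with $H_f\asymp V_f$ and $[\![C_f]\!]H(n)\le H_f(n)$ for all $f$ and $n$, such that on each residue class modulo $q$, each $H_f$ is eventually $0$, $\infty$ or a closed form.*
2. *If the program is descending, every $\sqcup$ and $\sqcap$ can be replaced by a conditional $\texttt{if }(\varphi)$ so that the new value is $\asymp V$.*

By the proof of Proposition 1, the pairs $(v\mapsto\ell_1v+\ell_0,\ \ell_1H_f+\ell_0)$ are inductive procedure summaries. So the summary rule of [3] is complete up to constant factors on this class, once closed forms, congruence guards and finitely many exceptional values are admitted in templates.

**Positive systems.** A *positive expression* is built from variables by $+$, $\max$, $\min$, and multiplication by eventually positive elements of $\mathbb Q(n)$. For large $n$ it is monotone and homogeneous in its variables, and it is positive on positive vectors. A *positive system* $F$ is a recurrence
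$$x(n)=F_n(x(n-1)),\qquad x(n)\in\mathbb R_{>0}^d,$$
whose right-hand sides are positive expressions. A positive sequence is a *supersolution* if it satisfies the recurrence with $\ge$ for all large $n$, and a *subsolution* if it does so with $\le$.

An inequality $l(n)\le Cu(n)$ at one large $n$ propagates by induction. This gives the *comparison principle*:
$$l\lesssim u\quad\text{for every subsolution } l\text{ and supersolution }u. \tag{1}$$
The same argument covers non-negative $l$. In particular, all positive solutions have the same order, and we write $x^F$ for any of them. We call $F$ *tight* if it has a closed-form supersolution $u$ and a closed-form subsolution $l$ with $u\asymp l$.

**Lemma 4 (Reduction).** *From an accumulating program one can compute a period $q$ and a positive system $F$ with the following property. On each residue class, each $V_f$ is eventually $0$, eventually $\infty$, or eventually equal to a coordinate of a positive solution of $F$. One can compute which case holds, and which coordinate.*

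**Linear systems.** A system without $\max$ and $\min$ has the form $x(n)=A(n)x(n-1)$.

**Lemma 5 (Linear Systems).** *Every linear positive system is tight, and each coordinate of its positive solutions has the order of a computable algebraic growth term.*

**Non-determinism.** A *selection* $\pi=(\pi^+,\pi^-)$ replaces each occurrence of $\max$ by the argument named by $\pi^+$, and each occurrence of $\min$ by the argument named by $\pi^-$. It does not depend on $n$. The result is a linear positive system, whose solution we call $x^\pi$.

**Theorem 6 (Selection Theorem).** *Every positive system $F$ is tight. There is a single selection $\pi$ with $x^F\asymp x^\pi$ in all coordinates, and*
$$x_i^F\asymp\max_{\pi^+}\min_{\pi^-}x_i^{(\pi^+,\pi^-)}. \tag{2}$$

**Increasing calls.** Now allow $\delta\in\mathbb Z$. The definition of $V$ and Proposition 1 are unchanged, but $V(n)$ may depend on infinitely many other values. We use the following hypothesis.

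> **(P)** For every $M\in\mathbb N$, replace each $\sqcap$ by $\sqcup$ and prefix each body with $acc\mathrel{+{=}}n^M$. The resulting program has a finite, polynomially bounded value.

For example, the benchmark `rdwalk` of [3] moves from $n>1$ to $n-2$ or $n+1$ with equal probability. It satisfies (P), as the invariants $4n^{M+1}+C(n+1)$ with large $C$ show.

**Theorem 7 (Increasing Calls).** *Consider a split-free program with $\delta\in\mathbb Z$ in which every body begins with $acc\mathrel{+{=}}1$, and assume (P). On each residue class modulo the period of the guards, $V_f\asymp n^b\log^kn$ with $b$ real algebraic and $k\in\mathbb N$. An algorithm computes $b$ and $k$ for every such program.*

The algorithm need not halt when (P) fails.

## 5 Automation

**The algorithm.** The following steps prove Theorem 2.

1. Compute the period and the positive system of Lemma 4.
2. For each selection and coordinate, compute the growth term of Lemma 5. This requires finding a scalar recurrence by linear algebra over $\mathbb Q(n)$ and taking its largest formal solution.
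3. Combine these terms by (2).

All steps use exact arithmetic on rational functions and algebraic numbers. The number of selections is exponential in the number of choices in the reduced system.

**Examples.** We have not implemented the algorithm. The table shows orders obtained by hand, for positive initial values. All but the second and the last two are classical.

| Program | Right-hand side for $V(n)$ | Order |
|---|---|---|
| `hire` | $V(n-1)+1/n$ | $\log n$ |
| faulty factorial | $\frac{5n}6V(n-1)+\frac n6V(n-2)$ | $n!\,(5/6)^nn^{6/25}$ |
| quicksort | $n+\frac2n\sum_{i<n}V(i)$ | $n\log n$ |
| partial match in a quadtree | $1+\frac4{n(n+1)}\sum_{i<n}(n-i)V(i)$ | $n^{(\sqrt{17}-3)/2}$ |
| increasing subsequences of a permutation | $V(n-1)+\frac1n\sum_{i<n}V(i)$ | $e^{2\sqrt n}n^{-1/4}$ |
| `f` with $\sqcup$ | see Section 2 | $n^{(1+\sqrt5)/2}$ |
| `f` with $\sqcap$ | see Section 2 | $n^{3/2}$ |

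The coupon collector with a symbolic number $N$ of bins has two parameters and lies outside the class. Its equation $V(i)=V(i-1)+N/i$ is, however, that of `hire` scaled by $N$, a separation also used in [9].

**Limits.** The restriction on results cannot simply be dropped.

**Proposition 8.** *If callers may branch on returned values, it is undecidable whether the expected result is $O(1)$. This holds already for descending programs with constant probabilities and without $\sqcap$.*

## 6 Related Work

**Expected value and cost analysis.** The semantics and the summaries with logical variables are those of [3], which builds on [18, 21]. Chatterjee, Fu and Murhekar [9] give a sound method for bounds $\log n$, $n$ and $n\log n$ on single recurrences. Roura's master theorems [23] give asymptotics for single linear divide-and-conquer recurrences. Both cover halving of the argument, which we do not.

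Complete methods exist for loops with constant probabilities, by Giesl, Giesl and Hark [13] and in the tool Polar [22]. Boreale, Collodi and Pompa Di Gregorio [8] obtain runtime distributions for one-counter programs with constant probabilities and no choice. Ajdarów [1] studies asymptotic estimates for vector addition systems with choice and constant probabilities. At a fixed argument, our equations resemble the recursive games with rewards of Etessami, Wojtczak and Yannakakis [11].

**Non-linear Perron–Frobenius theory.** For constant matrices, the growth of max-linear iterations was determined by Sladký [24] and Zijm [28], and that of min-linear iterations by Bondarenko [7]. Entropy games [4, 2] have both players, and positional strategies attain their exponential growth rate. Akian et al. [2] use o-minimality to prove this. Theorem 6 allows variable coefficients and is exact up to a constant factor. Our induction, which splits one choice at a time, follows the pattern of Gimbert and Zielonka [14]. We splice invariants where they splice strategies.

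**Holonomic sequences.** Lemma 5 relies on the Birkhoff–Trjitzinsky theory, which Wimp and Zeilberger [27] popularised for computing asymptotics. That theory leaves open the coefficients with which a given sequence involves the basic solutions; see [20, 16] for the resulting difficulties. Here (1) makes it unnecessary to compute them.

## 7 Conclusion

For accumulating programs, the exact order of the value is computable and is certified by a closed-form invariant. Three questions remain open: whether (P) can be weakened to finiteness of the value, whether leading constants can be computed in the presence of choice, and what happens when a choice may depend on the outcome of a split.

## A Mathematical Background

We use the fixed-point theorems of Kleene and Knaster–Tarski. We also use Bekić's principle that least solutions of monotone systems can be found one unknown at a time.

**Fact A.1 (Monotonicity).** Every closed form is eventually monotone and eventually of constant sign [15]. Hence the minimum or maximum of two closed forms is eventually one of them. The same holds for functions definable, with parameters, in the real exponential field $\mathbb R_{\exp}$. These are eventually differentiable and are closed under differentiation, composition and inversion [26, 10].

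**Fact A.2 (Birkhoff–Trjitzinsky).** Consider a recurrence $y(n+s)=\sum_{t<s}\gamma_t(n)y(n+t)$ with $s\ge1$, $\gamma_t\in\mathbb Q(n)$ and $\gamma_0\ne0$. It has $s$ linearly independent formal solutions
$$(n/e)^{an}\,\zeta^n\,e^{Q(n)}\;n^\beta\sum_{h\ge0}p_h(\log n)\,n^{-h/\kappa}.$$
Here $a\in\mathbb Q$, $\zeta\neq0$, $\kappa$ is a positive integer, and $Q$ is a combination of the powers $n^{j/\kappa}$ with $0<j<\kappa$. The $p_h$ are polynomials of bounded degree with $p_0\ne0$. All constants are complex algebraic, and the series are computable to any order. The space of sequences that solve the recurrence for large $n$, identified when eventually equal, has a basis with these series as asymptotic expansions.

See [5, 27] for the statement, [17, 25] for modern proofs, and [19] for the computation. We call the first three factors the *exponential part*.

A *phase* is a function $\theta(n)=t_1n+Q(n)+t_0\log n$, with $Q$ as in a growth term, $t_0\in\mathbb R$ and $t_1\in\mathbb R/2\pi\mathbb Z$. A *term* is a function $c\,m(n)e^{\mathrm i\theta(n)}$, with $c\in\mathbb C\setminus\{0\}$, a growth term $m$ and a phase $\theta$. Truncations of the series above are finite sums of terms. In a finite sum $T$ we always collect like terms, and $T^\circ$ denotes the real part of the sum of the terms of phase $0$.

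**Lemma A.3 (Removing Oscillation).** *Let $T$ and $T_j$ be finite sums of terms, and let $\mu$ be a growth term.*

1. *If $T=O(\mu)$, then every term of $T$ is $O(\mu)$.*
2. *Let $m$ be the largest growth term in $T\neq0$. If some non-negative sequence equals $T+o(m)$, then $T^\circ\sim cm$ with $c>0$.*
3. *Let all $T_j$ be $O(n^K\mu)$ for some $K$. If a finite sum $\sum_{j,\delta}c_{j,\delta}(n)T_j(n+\delta)$, with $c_{j,\delta}\in\mathbb Q(n)$ and $\delta\in\mathbb Z$, is $O(\mu)$, then so is $\sum_{j,\delta}c_{j,\delta}(n)T_j^\circ(n+\delta)$.*

*Proof.* Let $\mathcal M(y)=\lim_N\frac1{\log N}\sum_{n\le N}y(n)/n$. We first show that $\mathcal M(e^{\mathrm i\theta})=0$ for $\theta\ne0$. Take $t_1\in(-\pi,\pi]$. The function $g(x)=e^{\mathrm i(\theta(x)-t_1x)}/x$ satisfies $g'=O(x^{-1-\varepsilon})$ for some $\varepsilon>0$.

- If $t_1\ne0$, the partial sums of $e^{\mathrm it_1n}$ are bounded. By Abel summation, so are those of $e^{\mathrm it_1n}g(n)$.
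- If $t_1=0$, then $\sum_{n\le N} g(n)=\int^N g+O(1)$, and $g=(e^{\mathrm i\theta})'/(\mathrm ix\theta')$. Since $x\theta'$ is a non-zero combination of non-negative powers of $x$, its reciprocal is eventually bounded and monotone. Integration by parts bounds the integral.

Consequently, a finite sum $\tau=\sum_\theta c_\theta e^{\mathrm i\theta}$ has $\mathcal M(\tau)=c_0$ and $\mathcal M(|\tau|^2)=\sum|c_\theta|^2$. If $m$ is the largest growth term in $T\ne0$, then $T/m=\tau+o(1)$ for such a $\tau$ with $\mathcal M(|\tau|^2)>0$.

(1) We have just seen that $T/m$ does not tend to $0$. Hence $m=O(\mu)$.

(2) Let $y$ be the sequence. Then $y/m$ is non-negative and bounded, say by $C$. So $0<\mathcal M((y/m)^2)\le C\,\mathcal M(y/m)=Cc_0$, and $T^\circ\sim c_0m$.

(3) By (1), every term $\tau$ of every $T_j$ is $O(n^K\mu)$. Taylor expansion in $1/n$ writes $c_{j,\delta}(n)\tau(n+\delta)$ as a finite sum of terms with the phase of $\tau$, plus $O(\mu)$. The total of these finite sums is $O(\mu)$. By (1), so is its part of phase $0$. Take real parts. ∎

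## B Omitted Proofs

### Proof of Proposition 1

Suppose that a procedure environment $\eta$ satisfies $\eta_f(v\mapsto\ell_1v+\ell_0)\le\ell_1X_f+\ell_0$ for all $f,\ell_1,\ell_0$. We claim that, in this environment, every command satisfies
$$\mathsf{et}[C](\ell_1acc+\ell_0)\le\ell_1acc+\ell_0+\ell_1[\![C]\!]X(n).$$
The proof is by induction on $C$. A call with weight $c$ passes the continuation $v\mapsto(\ell_1c)v+(\ell_1acc+\ell_0)$, to which the assumption applies. For $C;D$, apply the claim to $D$, and then to $C$ with $\ell_0+\ell_1[\![D]\!]X(n)$ in place of $\ell_0$. A split is an average of such sequences. Averages, maxima and minima commute with non-decreasing affine maps. The same argument proves the claim with $\ge$ in both assumption and conclusion.

Take $X=V$. By induction, the upper bound holds for every Kleene approximant of $\mathsf{et}$, hence for $\mathsf{et}$.

For the lower bound, let $\eta$ be $\mathsf{et}$ itself. Termination and monotonicity give the assumption with $\ge$ for $X=0$. Since $\eta$ is a fixed point, the claim gives it successively for every Kleene approximant of $V$, hence for $V$. ∎

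### Proof of Lemma 4

*First-order form.* Let the vector $X(n)$ contain the constant $1$, the values $V_f(n-\delta)$ for $\delta$ from $0$ to the largest decrement (read as $0$ at negative arguments), and the sums
$$S_{f,a,b}(n)=\sum_{i+j=n-1}\binom ia\binom jb V_f(i)$$
for all $a,b$ up to the largest degree needed. These satisfy
$$S_{f,a,0}(n)=S_{f,a,0}(n-1)+\tbinom{n-1}aV_f(n-1),\qquad S_{f,a,b}(n)=S_{f,a,b}(n-1)+S_{f,a,b-1}(n-1)\quad(b\ge1).$$
So every coordinate other than the $V_f(n)$ is a non-negative linear form in $X(n-1)$. The gain of a split is a non-negative combination of $1$ and the sums $S$, with coefficients in $\mathbb Q(n)$.

Let $q_0$ be a common period of the guards. No call increases $n$. Hence, for large $n$ in a fixed class modulo $q_0$, the vector $V(n)$ is the least solution of a finite system
$$V_f(n)=B_{f,n}\big(V(n),X(n-1)\big). \tag{3}$$
Here the $B_f$ are *extended expressions*: positive expressions in which the coefficients $0$ and $\infty$ are also allowed.

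*Calls with $\delta=0$.* We eliminate the unknowns of (3) one at a time. By distributivity, the equation of an unknown $\xi$ has the form
$$\xi=\min_i\max_j(\alpha_{ij}\xi+\beta_{ij}),$$
where the $\beta_{ij}$ are linear forms in the other variables. Its least solution is the least $\xi\in[0,\infty]$ such that, for some $i$, we have $\xi\ge\alpha_{ij}\xi+\beta_{ij}$ for all $j$. A constraint $\xi\ge\alpha\xi+\beta$ means:

- $\xi\ge\beta/(1-\alpha)$, if $\alpha<1$;
- $\xi\ge\infty\cdot\beta$, if $\alpha=1$;
- $\xi=\infty$ or $\xi=\beta=0$, if $\alpha>1$.

The least solution is therefore $\min_i\max_j\gamma_{ij}\beta_{ij}$. Here $\gamma_{ij}=\infty$ if $\alpha_{ij}=1$ or some $\alpha_{ij'}>1$, and $\gamma_{ij}=1/(1-\alpha_{ij})$ otherwise.

Comparisons of rational functions are constant beyond a computable threshold, so this is again an extended expression. We obtain a computable $N$ and extended expressions $\Phi$, depending on $n\bmod q_0$, with
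$$X(n)=\Phi_n(X(n-1))\qquad(n>N).$$
The same elimination with numerical coefficients computes $X(n)$ exactly for $n\le N$.

*Zero and infinite values.* Give each element of $[0,\infty]$ the type $0$, $+$ or $\infty$. For large $n$, the type of an extended expression depends only on the types of its variables. So the pair consisting of $n\bmod q_0$ and the types of $X(n)$ evolves by a fixed map on a finite set. After increasing $N$, this pair is periodic with a computable period $q$, a multiple of $q_0$.

Fix the types of the variables. An expression of type $+$ then equals a positive expression in the variables of type $+$. To see this, delete recursively the summands and arguments of $\max$ that have type $0$, and the arguments of $\min$ that have type $\infty$.

Let $F$ have a coordinate $(i,s)$ whenever $X_i$ has type $+$ on the class $s$. Its right-hand side is the simplified $\Phi_i$ for that class, in the variables $(j,s-1)$. Start at $N$ from a positive vector that agrees with $X(N)$ on the coordinates $(i,N\bmod q)$. By induction, $X_i(n)=x_{(i,\,n\bmod q)}(n)$ whenever $n\ge N$ and the type is $+$. ∎

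### Proof of Lemma 5

Let $x$ be a positive solution of $x(n)=A(n)x(n-1)$.

*Order of growth.* Fix a coordinate $i$. Define row vectors over $\mathbb Q(n)$ by letting $R_0$ be the $i$-th unit vector and $R_{t+1}(n)=R_t(n+1)A(n+1)$. Every complex solution $z$ of the system satisfies $z_i(n+t)=R_t(n)z(n)$.

Let $s$ be least such that $R_s=\sum_{t<s}\gamma_tR_t$ for some $\gamma_t\in\mathbb Q(n)$. For large $n$, every $z_i$ then solves
$$y(n+s)=\sum_{t<s}\gamma_t(n)y(n+t). \tag{4}$$

Conversely, let $y$ solve (4) for large $n$. Take $n_1$ so large that no poles occur beyond it and $R_0(n_1),\dots,R_{s-1}(n_1)$ are independent. Choose $z(n_1)$ with $R_t(n_1)z(n_1)=y(n_1+t)$ for $t<s$, and continue $z$ by the system. Then $z_i=y$ from $n_1$ on. Since $|z(n)|\le A(n)|z(n-1)|$, comparison gives $|y|\lesssim x_i$.

As $x_i>0$, some $\gamma_t$ is non-zero. After a shift of the index, Fact A.2 applies to (4). The modulus of each of its basic solutions has the order of a computable algebraic growth term. Let $m_i$ be the largest of these. We have just shown that $m_i\lesssim x_i$. Also $x_i\lesssim m_i$, because $x_i$ is a combination of the basic solutions. Hence $x_i\asymp m_i$.

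*Closed forms.* Truncating the expansions gives $x_i=T_i+O(n^{-3}m_i)$, where $T_i$ is a finite sum of terms whose largest growth term is $m_i$. By Lemma A.3(2), $T_i^\circ$ is an eventually positive closed form of order $m_i$.

Non-negativity of $A$ gives $A_{ij}(n)m_j(n-1)\lesssim m_i(n)$. Therefore
$$T_i(n)-\sum_jA_{ij}(n)T_j(n-1)=O(n^{-3}m_i(n)),$$
and $T_j=O(n^Km_i)$ for some $K$ whenever $A_{ij}\ne0$. Lemma A.3(3) now yields
$$\sum_jA_{ij}(n)T_j^\circ(n-1)=T_i^\circ(n)\big(1+O(n^{-3})\big).$$
Put $u=(1-1/n)T^\circ$ and $l=(1+1/n)T^\circ$. We have
$$\frac{1-1/(n-1)}{1-1/n}=1-\frac1{(n-1)^2},\qquad \frac{1+1/(n-1)}{1+1/n}=1+\frac1{n^2-1}.$$
These factors absorb the error $O(n^{-3})$. So $u$ is a supersolution, $l$ is a subsolution, and $u\asymp l$. ∎

### Proof of Theorem 6

We use induction on the number of occurrences of $\max$ and $\min$. The base case is Lemma 5.

Pick any occurrence, with arguments $G^1$ and $G^2$. Replacing it by $G^1$ or $G^2$ gives systems $F^1$ and $F^2$. By induction these are tight, with witnesses $u^1\asymp l^1$ and $u^2\asymp l^2$. Replacing the occurrence by a fresh variable $y$ gives a map $\widehat F_n(x,y)$, which is monotone and homogeneous in $(x,y)$.

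*Case $\max$.* Put $g^j(n)=G^j_n(u^j(n-1))$ and $r=g^1/g^2$. Then $r$ is a positive closed form. By Fact A.1, after exchanging the indices if necessary, it is eventually non-decreasing. Define the closed form
$$w=\min(u^1,\;r\,u^2).$$
For large $n$,
$$w(n-1)\le u^1(n-1)\qquad\text{and}\qquad w(n-1)\le r(n)\,u^2(n-1).$$
Hence $G^1_n(w(n-1))\le g^1(n)$ and $G^2_n(w(n-1))\le r(n)g^2(n)$. These two bounds are equal, so each of them bounds the maximum. It follows that
$$
\begin{aligned}
F_n(w(n-1))&\le\widehat F_n\big(u^1(n-1),\,g^1(n)\big)=F^1_n(u^1(n-1))\le u^1(n),\\
F_n(w(n-1))&\le\widehat F_n\big(r(n)u^2(n-1),\,r(n)g^2(n)\big)=r(n)F^2_n(u^2(n-1))\le r(n)u^2(n).
\end{aligned}
$$
Thus $w$ is a supersolution of $F$. Since $F\ge F^1$, the sequence $l^1$ is a subsolution of $F$. By (1),
$$l^1\lesssim w\le u^1\asymp l^1 .$$
So $F$ is tight and $x^F\asymp x^{F^1}$. Since also $F\ge F^2$, we get $x^F\asymp\max(x^{F^1},x^{F^2})$.

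*Case $\min$.* Put $g^j(n)=G^j_n(l^j(n-1))$, and number the arguments so that $r=g^1/g^2$ is eventually non-increasing. The computation above, with all inequalities reversed, shows that $\max(l^1,r\,l^2)$ is a subsolution of $F$. Since $F\le F^1$, the sequence $u^1$ is a supersolution. So $F$ is tight and $x^F\asymp x^{F^1}\asymp\min(x^{F^1},x^{F^2})$.

In both cases the induction hypothesis for $F^1$ supplies the selection. The occurrence was arbitrary. Resolving first all maxima and then all minima gives (2). ∎

### Proof of Theorem 3

We use the notation of the proof of Lemma 4. For a family $Y$, let $X[Y]$ be the vector formed from $Y$ in the way $X$ is formed from $V$.

(1) Let $u\asymp x$ be a closed-form supersolution of $F$, valid beyond some $n_1\ge N$. Scale it so that $u(n_1)\ge x(n_1)$. Put $U(n)=X(n)$ for $n\le n_1$. For $n>n_1$, let $U_i(n)$ be $0$, $u_{(i,\,n\bmod q)}(n)$ or $\infty$, according to the type of $X_i(n)$. Then $U(n)\ge\Phi_n(U(n-1))$ for $n>n_1$, and $X\le U\lesssim X$.

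Let $H(n)=V(n)$ for $n\le n_1$. For $n>n_1$, let $H(n)$ be the least solution of (3) with $U(n-1)$ in place of $X(n-1)$. Then $H_f(n)$ is a coordinate of $\Phi_n(U(n-1))$. So it has the required form, and it lies between $V_f(n)$ and the corresponding coordinate of $U(n)$.

The remaining coordinates obey non-negative linear recurrences, so induction on $n$ gives $X[H]\le U$. For $n>n_1$ we conclude that
$$H_f(n)=B_{f,n}\big(H(n),U(n-1)\big)\ge B_{f,n}\big(H(n),X[H](n-1)\big)=[\![C_f]\!]H(n).$$
For $n\le n_1$ equality holds.

(2) Carry out the same construction with a subsolution, reversing the inequalities. It yields a vector $U$ and a family $L\asymp V$, equal to $V$ up to $n_1$, with $U\le X[L]$ and $L_f(n)=B_{f,n}(L(n),U(n-1))$ for $n>n_1$.

For $n>n_1$, resolve each $\sqcup$ in favour of the branch with the larger gain at $(L(n),U(n-1))$, taking the left one in a tie. For $n\le n_1$, use the gains at $V$. On each residue class the gains are eventually closed forms. By Fact A.1, this rule is ultimately periodic.

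The resolved bodies $C'_f$ satisfy $L_f\le[\![C'_f]\!]L$. The program is descending, so well-founded induction over calls shows that its new value $V'$ satisfies $L\le V'$. Clearly $V'\le V$.

Finally, apply the construction of (1) to the new program, obtaining $H$ and a new $U$. Resolve each $\sqcap$ in favour of the smaller gain, evaluated at $(H(n),U(n-1))$ for large $n$ and at $V'$ for the remaining $n$. This rule is again ultimately periodic, and $H$ remains an invariant. So the final value lies between $V'$ and $H\asymp V'$. ∎

### Proof of Theorem 7

Let $q_0$ be the period of the guards, and take the sequences $n\mapsto V_f(q_0n+s)$ as coordinates $x_1,\dots,x_d$. This substitution preserves orders of the form $n^b\log^kn$. After simplifying zero subexpressions, we obtain for large $n$ a *two-way system* $x_i(n)=F_{i,n}(x)$. Here $F_i$ is a positive expression in a constant $x_0=1$ and finitely many $x_j(n+\delta)$ with $\delta\in\mathbb Z$, and $F_i$ has $x_0$ as a summand.

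In this proof, super- and subsolutions are positive and polynomially bounded, and their coordinate $0$ may be any positive constant. For an expression $E$, let $\overline E$ result from turning every $\min$ into $\max$. Structural induction gives, for non-negative arguments,
$$E(x+y)\le E(x)+\overline E(y). \tag{5}$$
Call $F$ *admissible* if $\overline F+n^Mx_0$ has a supersolution for every $M$. Our system is admissible by (P). Admissibility is preserved by resolving a choice, by passing to $\overline F$, and by adding $n^Mx_0$.

**Step 1: comparison.** We show that (1) holds for admissible $F$. Given $l$ and $u$, take a supersolution $z$ of $\overline F+n^Mx_0$, with $M$ so large that $l_i/z_i\to0$ for $i\ge1$. Let all the inequalities hold beyond $n_1$. Choose $C$ such that $l\le Cu$ in coordinate $0$ and at the finitely many arguments $\le n_1$ that they refer to.

Suppose that $\varepsilon=\sup_{i\ge1,\,n>n_1}(l_i(n)-Cu_i(n))/z_i(n)$ is positive. Then it is attained. At a point where it is attained, (5) gives
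$$l_i\le F_i(Cu+\varepsilon z)\le Cu_i+\varepsilon\overline F_i(z)<Cu_i+\varepsilon z_i,$$
a contradiction.

Steps 2 and 3 show, by induction on the number of choices, that every admissible system has a supersolution and a subsolution of the same order, both definable in $\mathbb R_{\exp}$.

**Step 2: linear systems.** Write the system as $x=Lx+c\,x_0$. Here $c\ge1$, and $L$ is a matrix over the ring $\mathcal D=\mathbb Q(n)[\sigma,\sigma^{-1}]$ of shift operators. Take a supersolution $z$ with $z_0=1$. Iterating downwards from $z$, with the values up to a large $n_1$ held fixed, gives a solution $x$ beyond $n_1$ with $1\le x_i\le z_i$.

The ring $\mathcal D$ is an Ore domain. We claim that $I-L$ is invertible over its skew field of fractions. Otherwise $(I-L)P=0$ for a non-zero column $P$ over $\mathcal D$. Applying $P$ to the indicator of one large integer gives a finitely supported $y\ne0$ with $y=Ly$. At a maximum of $|y_i(n)|/z_i(n)$, this contradicts $Lz<z$.

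Clearing denominators gives $R(I-L)=D\cdot I$, with $R$ over $\mathcal D$ and $0\neq D\in\mathcal D$. So $Dx_i$ is a rational function. Hence $x_i$ satisfies a non-trivial homogeneous recurrence, and Fact A.2 applies.

Write $x_i$ in the basis of Fact A.2, and group the basic solutions by exponential part. By formal independence, each group that occurs contributes a non-zero term. Let $E$ be the largest modulus of an exponential part that occurs. If $E$ grew superpolynomially, then for every $K$ a sufficiently long truncation would be $O(n^{-K}E)$, since $x_i$ is polynomially bounded. For large $K$ this contradicts Lemma A.3(1). So for every $K$ we can write $x_i=T_i+O(n^{-K})$.

Take $K$ large. By Lemma A.3(2) and (3), the vector $u=T^\circ$ is eventually positive and satisfies
$$u=Lu+c+o(1). \tag{6}$$
After dropping superpolynomially small terms, each $u_i$ is a finite real combination of functions $n^b\log^kn$ with $b$ real algebraic. Since $c\ge1$, every positive $u$ of this form that satisfies (6) is a supersolution with $u_0=1/2$ and a subsolution with $u_0=2$. By Step 1, $u\asymp x$.

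For fixed exponents, (6) is a finite system of linear equations on the coefficients, over the real algebraic numbers. Positivity of the leading coefficients adds strict linear inequalities. A real solution exists, so an algebraic one does. We can therefore find such a $u$ by enumeration, checking (6) by Taylor expansion.

**Step 3: choices.** Pick an occurrence, and use the notation $G^j,F^j,\widehat F,u^j,l^j$ from the proof of Theorem 6. Put $g^j=G^j(u^j)$ for a maximum and $g^j=G^j(l^j)$ for a minimum. Number the arguments so that $r=g^1/g^2$ is eventually non-decreasing in the first case and non-increasing in the second. Multiplication by $r$ no longer preserves the inequalities, because of the forward shifts. We replace it by a non-linear operation.

By induction, $\overline{F^2}+n^Mx_0$ has a definable supersolution $v$. Put
$$h=\overline{G^2}(v)+n^{M/2}v_0,\qquad t=h/g^2 .$$
For large $M$ we have $t\to\infty$ and $r/t\to0$. By (5), we also have $\overline{\widehat F}(v,h)\le v$ eventually.

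Define $\psi$ for large arguments by $\psi(t(n))=r(n)$, with $n$ real. Its derivative at $t(n)$ is $r'(n)/t'(n)$. This is eventually monotone, and by l'Hôpital's rule it tends to $0$. So, beyond some $t_0$, the function $\psi$ is concave and non-decreasing in the first case, and convex and non-increasing in the second. Take $t_0$ so large that $\psi(t)/t$ decreases beyond it, and extend $\psi$ to $(0,t_0]$ by its tangent. Then $\psi$ is positive and definable, and each of its tangents $\alpha+\beta t$ has $\alpha\ge0$. Put
$$\Psi(a,b)=a\,\psi(b/a),\qquad\text{so that}\qquad\Psi(g^2,h)=g^1 .$$
We apply $\Psi$ to sequences pointwise. It does not depend on $n$, so it commutes with shifts.

*Case $\max$.* Here $\Psi$ is an infimum of forms $\alpha a+\beta b$ with $\alpha,\beta\ge0$. By (5), every expression satisfies
$$E(\Psi(x,y))\le\Psi\big(E(x),\overline E(y)\big).$$
Let $w=\min(u^1,\Psi(u^2,v))$. Then $G^1(w)\le g^1$ and $G^2(w)\le\Psi(g^2,h)=g^1$. Therefore $F(w)\le\widehat F(u^1,g^1)\le u^1$, and
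$$F(w)\le\widehat F\big(\Psi(u^2,v),\Psi(g^2,h)\big)\le\Psi\big(F^2(u^2),\overline{\widehat F}(v,h)\big)\le\Psi(u^2,v).$$
So $w\le u^1$ is a supersolution of $F$, while $l^1$ is a subsolution.

*Case $\min$.* Here $\Psi$ is a supremum of forms $\alpha a-\beta b$ with $\alpha,\beta\ge0$. Applying (5) to $\alpha x\le\Psi(x,y)+\beta y$ gives
$$E(\Psi(x,y))\ge\Psi\big(E(x),\overline E(y)\big).$$
Now $\Psi$ is non-decreasing in its first argument and non-increasing in its second. The previous computation, reversed, shows that $\max(l^1,\Psi(l^2,v))$ is a subsolution of $F$. It is polynomially bounded because $\psi$ is bounded. Moreover, $u^1$ is a supersolution.

In both cases, Step 1 shows that the two witnesses have the order of those for $F^1$. This completes the induction, and (2) follows as before. The value of the program is polynomially bounded by (P), and it is both a super- and a subsolution. So its order is given by (2), and Step 2 computes the order of each selection. ∎

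### Proof of Proposition 8

Given finitely many non-negative rational $d\times d$ matrices $M_a$, it is undecidable whether the set of their products is bounded [6]. We simulate products on the call stack, as Etessami and Yannakakis do for probabilistic automata [12].

Let $K$ be a positive integer bounding all row sums. Extend $M_a/K$ to a stochastic matrix $P_a$ by an absorbing state $0$. Define two procedures:

- `walk(0)` returns a uniform state in $\{1,\dots,d\}$. For $n>0$, `walk(n)` first chooses a letter $a$ by $\sqcup$, then calls `walk(n-1)` to obtain a state $s$, and returns a sample from row $s$ of $P_a$.
- `main(n)` returns $K^n$, computed by a third procedure, if `walk(n)` is non-zero. It returns $0$ otherwise.

All choices precede all sampling, so a scheduler amounts to a word of length $n$. The expected result of `main(n)` is thus $1/d$ times the largest entry sum of a product of $n$ of the matrices. It is $O(1)$ exactly when the products are bounded. ∎
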